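# A Maximum Flow Framework for Submodular Function Minimization and On-line Minimization of Long Strong Map Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer and Iwata gave a combinatorial algorithm that minimizes a submodular function on $n$ elements with $O(n^7)$ function evaluations. It minimizes $k$ functions of a strong map sequence, presented on-line, with $O(n^7+kn^2)$ evaluations. We improve both results by deterministic strongly polynomial algorithms.

For a strong map sequence, we show that $O(n^2\log n)$ minimizations in total, together with $O(kn)$ evaluations, suffice however long the sequence is. This gives $O(n^4\log^2 n+kn)$ evaluations, whereas earlier on-line bounds charge at least $n^2$ per function. Every deterministic on-line algorithm needs $kn$ evaluations, so the bound is optimal for $k\ge n^3\log^2 n$.

For a single function, we give a combinatorial algorithm based on maximum flows that uses $O(n^3\log n)$ evaluations. The best published bound for a combinatorial algorithm is $O(n^5)$. Cutting plane methods remain faster for a single function.

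## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbf R$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq V).$$
In *submodular function minimization* (SFM), we are given an oracle that evaluates $f$ in time $\gamma$, and we seek a set of least value.

Grötschel, Lovász, and Schrijver [8] solved SFM in strongly polynomial time by the ellipsoid method. Combinatorial algorithms were found by Iwata, Fleischer, and Fujishige [9] and by Schrijver [15]. The push-relabel algorithm of Fleischer and Iwata [5] takes $O(n^7\gamma+n^8)$ time, and Orlin [14] reached $O(n^5\gamma+n^6)$. Kamiyama [11] recently matched Orlin's bound using only additions, subtractions, and comparisons.

Cutting plane methods have progressed further [12, 2, 10]. The latest, by Ene and Nguyen [4], uses $O(n^2\log n)$ evaluations and exact real arithmetic. Its randomized version takes $\widetilde O(n^3)$ further operations. Its deterministic version takes $\widetilde O(n^{\omega+1})$, where $\omega$ is the matrix multiplication exponent.

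Fleischer and Iwata [5] also minimize all members of a strong map sequence $f_1\to\cdots\to f_k$, with $O(n^7+kn^2)$ evaluations. Nagano [13] extended Orlin's algorithm to such sequences. If all the functions are available in advance, one can simply bisect on the index, because their minimizers are nested. The algorithm of [5], however, works *on-line*: it reports a minimizer of $f_\ell$ before seeing $f_{\ell+1}$. All the on-line bounds we know of charge at least $n^2$ evaluations per function, either to recompute a convex combination of extreme bases or to minimize from scratch.

In this paper, we prove the following.

- **On-line sequences (Theorems 3.7 and 3.8).** A strong map sequence can be minimized on-line with $O(\min\{k,n^2\log n\})$ calls to any SFM algorithm and $O(kn)$ further evaluations. With the deterministic algorithm of [4], the total is
$$O(\min\{k,n^2\log n\}\cdot n^2\log n+kn)$$
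evaluations. This matches repeated use of [4] for short sequences, and it improves all the bounds above once $k$ grows faster than $n^2\log n$. No deterministic on-line algorithm can use fewer than $kn$ evaluations.

- **A single function (Theorem 2.7).** SFM can be solved with $O(n^3\log n)$ evaluations and $O(n^2\log^2 n)$ maximum flow computations on at most $n+2$ vertices. With push-relabel flows [7], the time is $O(n^3\gamma\log n+n^5\log^2 n)$. The algorithm solves no linear system and stores no convex combination of bases. It improves the combinatorial bounds of [14, 11], but it does not reach the bound of [4].

Several ingredients have precedents. Flows on a complete graph, contraction of elements that no minimizer separates, and digraphs of implications all appear in [9]. Measuring progress against the best value found so far is the sliding technique of [2, 4]. The algorithm of [4] also keeps its state across contractions, and it tests an element against the set of its non-ancestors, as we do in Section 3. Kamiyama [11] dispenses with convex combinations, and he bounds accumulated greedy vectors by the cut function of a uniform complete graph.

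What is new in Section 2 is that each pair has its own capacity, and nearly every iteration multiplies one capacity by a constant. What is new in Section 3 is an optimality test with $O(n)$ evaluations that can fail only $O(n^2\log n)$ times.

### Notation and Definitions

We assume $n\ge2$ and $f(\emptyset)=0$. For $x\in\mathbf R^V$, write $x(X)=\sum_{v\in X}x(v)$ and $x^-(v)=\min\{0,x(v)\}$. The unit vector of $v$ is $\chi_v$, and $\triangle$ denotes symmetric difference.

A *prefix* of a total order on $V$ is an initial segment, possibly empty. The *extreme base* generated by the order is the vector $y$ with $y(S)=f(S)$ for every prefix $S$. It satisfies $y(Z)\le f(Z)$ for all $Z\subseteq V$ [3].

For a function $\psi$ on arcs, put $\partial\psi=\sum_{(u,v)}\psi(u,v)(\chi_u-\chi_v)$. Thus $\partial\psi(Z)$ is the net flow leaving $Z$. Let $\varepsilon_{uv}(Z)$ be $1$ if $Z$ contains exactly one of $u$ and $v$, and $0$ otherwise.

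## 2 Submodular Function Minimization

Put $\delta=20n^3$. The algorithm contracts elements, so in this section $V$ denotes the current ground set, while $n$ remains the original size. The algorithm maintains:

- the best set $T$ found so far, with value $\mu=f(T)$;
- integer capacities $c(u,v)=c(v,u)$ for all pairs, which lie in $[\delta,\delta n^2]$ at the start of each iteration;
- an integer flow $\varphi(u,v)=-\varphi(v,u)$ with $|\varphi(u,v)|\le c(u,v)$.

Let $C$ be the total capacity, so that $C=O(n^7)$.

### 2.1 Two Subroutines

Fix a total order $\prec$ with extreme base $y$. Suppose that $\mu\le f(S)$ for every prefix $S$ and that $\rho:=\mu-y^-(V)>0$. Define
$$A=\{(u,v)\mid u\prec v\},\qquad A(X)=\{(u,v)\in A\mid u\notin X,\ v\in X\}.$$
A *forward flow* is an integer function $\psi$ on $A$ with $0\le\psi\le c$.

The first subroutine, Route, sends a multiple of $y$ forward until a cut becomes saturated. Let $N=\{v\mid y(v)<0\}$. For an integer $r\ge0$, put
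$$b_r(v)=\min\{r,\lfloor r|y(v)|/\rho\rfloor\}.$$
Add to $(V,A)$ a source with an arc to each $v\notin N$, and a sink with an arc from each $v\in N$. Give the new arc at $v$ capacity $b_r(v)$. The maximum flow value is
$$m_r=\min_{X\subseteq V}\{b_r(X\triangle N)+c(A(X))\},\tag{1}$$
where $X$ is the sink side of the cut.

The integer $m_r$ is nondecreasing in $r$, with $m_0=0$ and $m_r\le C$. Binary search in $[0,C+n]$ therefore finds $r$ with
$$(r-1)-m_{r-1}<n\le r-m_r,$$
and this forces $r-m_r=n$. Route returns $\tau=r/\rho$, the restriction $\psi$ of an integer maximum flow to $A$, and a set $X$ attaining (1).

**Lemma 2.1** *The set $A(X)$ is nonempty, $\psi=c$ on $A(X)$, and*
$$\tau(\mu-y(X))>c(A(X)).\tag{2}$$
*Moreover, every $Z\subseteq V$ satisfies*
$$\partial\psi(Z)\le\tau(y(Z)-\mu)+n.\tag{3}$$

*Proof.* Since $y^-(V)=\mu-\rho$, we have
$$\tau(y(Z)-\mu)=\sum_{v\in Z\triangle N}\tau|y(v)|-r.\tag{4}$$
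The net flow across the cut with sink side $Z$ is $r-n$. Hence $r-n\le b_r(Z\triangle N)-\partial\psi(Z)$. Together with (4) and $b_r(v)\le\tau|y(v)|$, this gives (3).

The minimum cut is saturated, and $b_r(X\triangle N)+c(A(X))=r-n$. Each $v\in X\triangle N$ thus has $b_r(v)<r$, so that $\tau|y(v)|<b_r(v)+1$. Now (4) gives (2). If $A(X)$ were empty, then $X$ would be a prefix and $y(X)=f(X)\ge\mu$, contrary to (2). ■

The second subroutine, Find-Pair, applies when
$$\tau(\mu-f(X))<\delta/4.\tag{5}$$
By (2), moving $X$ to the front of the order then changes the extreme base substantially. We look for a single adjacent transposition whose effect is large compared with the capacity of its pair.

To work with integers, define
$$p(S)=|S|\,|V\setminus S|,\qquad h(S)=\lfloor\tau(f(S)-y(S))\rfloor+p(S).$$
The function $h$ is submodular. Indeed, for distinct $u,v\notin S$, consider $h(S+u)+h(S+v)-h(S)-h(S+u+v)$. The function $p$ contributes $2$ to this expression, and rounding loses less than $2$.

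Let $z_\sigma$ be the extreme base of $h$ generated by an order $\sigma$. Since $h=p$ on the prefixes of $\prec$, the vector $z_\prec$ is also an extreme base of $p$. As $z_\prec(V)=0$, it follows that
$$|z_\prec(Z)|\le p(Z)\le n^2/4\qquad(Z\subseteq V).\tag{6}$$

For an interval $J$ of positions in $\sigma$, *sorting* $J$ means moving its elements in $X$ ahead of its other elements, keeping the order within each group. Denote the resulting order by $\sigma^J$. The pairs whose order is reversed are the *inversions* of $(\sigma,J)$. In any succession of sorts starting from $\prec$, all inversions belong to $A(X)$, and no pair is an inversion twice.

Put $q(u,v)=\lfloor c(u,v)/8\rfloor$. Call $(\sigma,J)$ *light* if some integer flow $\lambda'$ on its inversions satisfies
$$0\le\lambda'\le4q,\qquad z_\sigma-z_{\sigma^J}=\partial\lambda'.$$
Otherwise call it *heavy*. One maximum flow computation decides which is the case.

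**Lemma 2.2** *If (5) holds, then $\prec$ with the interval of all positions is heavy.*

*Proof.* After the sort, $X$ is a prefix. By (6), (2), and (5), the value of the extreme base on $X$ rises by
$$h(X)-z_\prec(X)\ge\lfloor\tau(f(X)-y(X))\rfloor\ge c(A(X))-\delta/4\ge\tfrac34c(A(X)).$$
A flow bounded by $4q$ accounts for at most $\frac12c(A(X))$. ■

Find-Pair maintains a heavy $(\sigma,J)$ and a flow $\lambda$ with $0\le\lambda\le4q$ and $z_\sigma=z_\prec-\partial\lambda$. The flow is supported on the pairs reversed so far. The subroutine starts from Lemma 2.2 with $\lambda=0$.

While $|J|\ge3$, it splits the sort of $J$ into three, as in Stooge sort. With $j=\lceil2|J|/3\rceil$, it sorts the first $j$ positions of $J$, then the last $j$, and then the first $j$ again.

These three sorts produce $\sigma^J$. To see this, consider the overlap of the two subintervals after the first sort. If it contains an element of $X$, then the second sort finishes the job. Otherwise, since the overlap has at least $|J|-j$ positions, the second sort fills the last $|J|-j$ positions with elements outside $X$, and the third sort finishes.

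If all three sorts were light, the sum of their flows would make $(\sigma,J)$ light. Find-Pair performs the sorts that precede the first heavy one, adds their flows to $\lambda$, and continues with that heavy one.

At the end, $J$ holds a single inversion $(u,v)$, and $\lambda(u,v)=0$. The subroutine sets $\lambda(u,v):=2q(u,v)$ and returns $(u,v)$ and $\lambda$.

**Lemma 2.3** *The returned $\lambda$ is a forward flow supported on $A(X)$, and every $Z\subseteq V$ satisfies*
$$-\partial\lambda(Z)+2q(u,v)\,\varepsilon_{uv}(Z)\le\tau(f(Z)-y(Z))+n^2/2.\tag{7}$$

*Proof.* The first assertion holds by construction. Write $q=q(u,v)$. At the end, $z_{\sigma^J}=z_\sigma+\alpha(\chi_v-\chi_u)$ for an integer $\alpha$. Submodularity gives $\alpha\ge0$, and heaviness then gives $\alpha>4q$.

Both extreme bases are bounded by $h$ on every set, and so is the segment between them. Put $z=z_\sigma+2q(\chi_v-\chi_u)$. The points $z\pm2q(\chi_v-\chi_u)$ lie on this segment, whence
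$$z(Z)+2q\,\varepsilon_{uv}(Z)\le h(Z).$$
Since $z=z_\prec-\partial\lambda$, inequality (7) follows from (6). ■

**Lemma 2.4** *The two subroutines use $O(n)$ evaluations and $O(\log n)$ maximum flow computations with integer capacities polynomial in $n$. Function values need only be added, subtracted, and compared.*

*Proof.* Route uses $O(\log n)$ flows. In Find-Pair, each test needs $O(|J|)$ evaluations, and each step shrinks $J$ to at most $4/5$ of its length.

A function value is multiplied by $r$ through repeated doubling. The floor of a quotient by $\rho$ is found by binary search, provided that it is polynomially bounded. This covers $b_r$.

For $h$, suppose that $(\sigma,J)$ is light. Then $z_{\sigma^J}=z_\prec-\partial(\lambda+\lambda')$, where $\lambda+\lambda'$ is a forward flow. By (6), every prefix $S$ of $\sigma^J$ has $0\le h(S)-p(S)\le C$. If a larger value occurs, we may therefore declare the sort heavy without computing the floor. ■

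### 2.2 Maximum Flow Framework

Each iteration first cancels the directed cycles of positive flow in $\varphi$. It then orders $V$ so that all the flow runs backward. As a result, any forward flow can be added to $\varphi$ without violating a capacity. Here, adding flow on $(u,v)$ increases $\varphi(u,v)$ and decreases $\varphi(v,u)$.

If the set $X$ found by Route is much better than $T$, the iteration is *improving* and adds $\psi$. Otherwise it is *enlarging*: it adds $\psi-\lambda$ and raises one capacity. Note that $\psi-\lambda$ is a forward flow, because $\psi=c$ on $A(X)$.

To *contract* a pair, we merge its two elements and add up the capacities and the flows of parallel pairs. Figure 1 gives the algorithm.

```
Flow-SFM(f, V):

c := δ and φ := 0 on all pairs;  T := ∅.
Repeat
    Cancel all cycles of positive flow in φ.
    Choose an order ≺ with φ(u,v) ≤ 0 whenever u ≺ v.
    y := the extreme base generated by ≺.
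    T := the best set among T and the prefixes of ≺.
    If f(T) = y⁻(V), return T.
    (τ, ψ, X) := Route.
    If τ(f(T) − f(X)) ≥ δ/4,                  [ improving ]
        add ψ to φ;  T := X.
    else                                      [ enlarging ]
        ((u,v), λ) := Find-Pair.
        add ψ − λ to φ;  c(u,v) := c(u,v) + q(u,v).
    While some pair has capacity above δn², contract it.
```

Figure 1: The maximum flow framework for SFM.

### Correctness and Complexity

For $Z\subseteq V$, define
$$\kappa(Z)=\sum_{u\in Z,\,v\notin Z}c(u,v),\qquad \Phi(Z)=2\kappa(Z)+\sum_{u\in Z,\,v\notin Z}\varphi(u,v).$$
The capacity constraints imply $\Phi(Z)\ge\kappa(Z)\ge0$.

**Lemma 2.5** *During the first $\delta/2$ iterations, no contracted pair is separated by a minimizer of $f$, and at most $4n^2$ iterations are improving. If the algorithm stops in this period, it returns a minimizer.*

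*Proof.* Fix a minimizer $Z$, and assume inductively that it is a union of current elements. Then $\mu\ge f(Z)\ge y(Z)\ge y^-(V)$. Thus the stopping rule is correct, and $\rho>0$ whenever Route is called.

Initially $\Phi(Z)\le\delta n^2/2$. Cancelling cycles does not change $\Phi(Z)$, and neither does contracting a pair that $Z$ does not separate.

In an improving iteration, (3) and $y(Z)\le f(Z)\le f(X)$ show that $\Phi(Z)$ increases by at most $n-\delta/4$. In an enlarging iteration, (3) and (7) show that it increases by
$$\partial\psi(Z)-\partial\lambda(Z)+2q(u,v)\,\varepsilon_{uv}(Z)\le\tau(f(Z)-\mu)+n+n^2/2\le n^2.$$
After at most $\delta/2$ iterations, of which $s$ are improving, we therefore have
$$\kappa(Z)+s\delta/4\le\delta n^2.$$
Hence $s\le4n^2$, and $Z$ separates no pair of capacity greater than $\delta n^2$. ■

**Lemma 2.6** *The algorithm stops within $\delta/2$ iterations, and in fact within $O(n^2\log n)$.*

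*Proof.* An enlarging iteration multiplies $c(u,v)$ by at least $10/9$, since $c(u,v)\ge72$. Charge it to a pair of original elements, one in $u$ and one in $v$. The capacity between the elements containing them never decreases, and it lies in $[\delta,\delta n^2]$ just before each charge. So each original pair is charged at most $1+19\ln n$ times.

By Lemma 2.5, the number of completed iterations among the first $\delta/2$ is at most
$$\tfrac12n^2(1+19\ln n)+4n^2<10n^3=\delta/2.\qquad■$$

Cycle cancelling takes $O(n^2\log n)$ time per iteration [16], which also bounds the remaining work outside the flow computations. A maximum flow takes $O(n^3)$ time by push-relabel [7]. With polynomially bounded integer capacities, it takes $n^{2+o(1)}$ time deterministically [1]. This proves the following.

**Theorem 2.7** *Flow-SFM minimizes a real-valued submodular function with $O(n^3\log n)$ evaluations and $O(n^2\log^2n)$ maximum flow computations. It runs in $O(n^3\gamma\log n+n^5\log^2n)$ time using [7], and in $O(n^3\gamma\log n)+n^{4+o(1)}$ time using [1].*

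## 3 Parametric Submodular Function Minimization

For submodular functions $f$ and $\widehat f$, the *strong map* relation $f\to\widehat f$ means that
$$f(Y)-f(X)\ge\widehat f(Y)-\widehat f(X)\qquad(X\subseteq Y\subseteq V).$$
Let $f_1\to\cdots\to f_k$. In round $\ell$, the algorithm may evaluate only $f_\ell$, and it must report a minimizer of $f_\ell$.

Let $M$ be the latest minimizer found, with $M=\emptyset$ initially. If $M$ minimizes $f_j$ and $j\le\ell$, then every $Z$ satisfies
$$f_\ell(M\cup Z)-f_\ell(Z)\le f_j(M\cup Z)-f_j(Z)\le f_j(M)-f_j(M\cap Z)\le0.$$
So $f_\ell$ has a minimizer containing $M$, as observed by Topkis [17]. It suffices to minimize the *working function*
$$g(X)=f_\ell(M\cup X)-f_\ell(M)\qquad(X\subseteq U:=V\setminus M).$$
The set $M$ grows at most $n$ times. The difficulty is to certify $g\ge0$ cheaply in all the other rounds.

Let $g'$ be an earlier working function, with ground set $U'$, and put $E=U'\setminus U$. The strong map relation gives
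$$g(Y)-g(X)\le g'(Y\cup E)-g'(X\cup E)\qquad(X\subseteq Y\subseteq U).\tag{8}$$
For $X\subseteq U'$, it follows that $g(X\cap U)\le g'(X\cup E)-g'(E)\le g'(X)-g'(X\cap E)$. Hence
$$g(X\cap U)\le g'(X)\qquad\text{if }g'\ge0.\tag{9}$$
We also use the fact that a nonnegative submodular function is subadditive.

### 3.1 Arcs, Labels, and an Optimality Test

The algorithm maintains a digraph on $U$, initially without arcs. Let $R(X)$ be the set reachable from $X$, including $X$ itself. Call $X$ *closed* if $R(X)=X$, and let $[v]$ be the strongly connected component of $v$.

Each element has a label $d(v)\in(0,\infty]$, initially $\infty$. Labels never increase, and the sets $W_\theta=\{v\mid d(v)\le\theta\}$ are kept closed. An element may be *marked*, and it loses its mark whenever its label decreases. Initially no element is marked.

Finite labels come from a growing set $\Theta$, any two members of which differ by a factor of at least $2$. For $x>0$, let $\langle x\rangle$ be a member of $\Theta$ in $(x/4,x]$. If there is none, we first insert $x/2$ into $\Theta$.

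There are two operations.

- Extend$(v)$ finds a set $S$ minimizing $g$ among the sets that contain $v$, and adds arcs from $v$ to all of $S$. It then sets $d(u):=\min\{d(w)\mid u\in R(w)\}$ for every $u$.
- Relabel$(X,\theta)$ sets $d(u):=\min\{d(u),\theta\}$ for every $u\in R(X)$.

The set $S$ in Extend satisfies $g(X\cup S)-g(X)\le g(S)-g(X\cap S)\le0$ whenever $v\in X$. By (8), adding $S\cap U$ to a set containing $v$ does not increase any later working function either. Repeated application gives
$$g(R(X))\le g(X)\qquad(X\subseteq U).\tag{10}$$
In particular, $g$ has a closed minimizer. Only closed sets will be moved into $M$, so such a move does not affect reachability among the remaining elements.

Put $K=128n^3$. In terms of the current $g$, define
$$a(v)=g(R(v)),\qquad B(x)=\{u\mid a(u)\le x\},\qquad H(v)=\{u\in B(Ka(v))\mid v\notin R(u)\}.$$
An element $v$ is *critical* if
$$g(H(v)\cup[v])<g(H(v))-a(v)/K.$$

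Arcs, labels, marks, and $M$ change only in the procedure Repair of Section 3.2. Let $g_0$ be the working function at the end of the latest Repair. That procedure guarantees
$$g_0(X)\ge d(v)\qquad\text{whenever }v\in X\text{ is marked},\tag{11}$$
and it stores $g_0(W_{d(v)})$ for each marked $v$.

Each round tests the following conditions in order.

- **(a)** $0\le a(u)\le a(v)$ whenever $u\in R(v)$.
- **(b)** Every $v$ satisfies $a(v)\le8n\,d(v)$ and $g(R(v)\cup L)-g(L)\ge a(v)/2$, where $L=B(a(v)/(2n))$.
- **(c)** Every critical $v$ is marked and satisfies $d(v)\le a(v)$.
- **(d)** Every critical $v$ satisfies $g(W_\theta\cup L)-g(L)\ge g_0(W_\theta)-\theta/2$, where $\theta=d(v)$ and $L=B(\theta/(8n))$.

The test takes $O(n)$ evaluations and $O(n^2)$ other operations. Before the first Repair there are no marks, so (c) makes (d) vacuous. Under (a), the sets $B(x)$ and $H(v)$ are closed.

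**Lemma 3.1** *Assume (a). Let $Y\subseteq Z$ be closed sets, and let $\alpha\ge0$ be an upper bound for $a$ on $Z$. If every $v\in Z\setminus Y$ is noncritical and has $Ka(v)\ge\alpha$, then $g(Z)\ge g(Y)-n\alpha/K$.*

*Proof.* If $Z\ne Y$, choose $v\in Z\setminus Y$ with $R(v)$ maximal. Then $Z'=Z\setminus[v]$ is closed, and $Y\subseteq Z'\subseteq H(v)$. By submodularity,
$$g(Z)-g(Z')\ge g(H(v)\cup[v])-g(H(v))\ge-\alpha/K.$$
Repeat this step at most $n$ times. ■

**Lemma 3.2** *If (a)–(d) hold, then $g\ge0$.*

*Proof.* Suppose that $Z$ is a closed minimizer with $g(Z)<0$. For every $L$,
$$g(Z\cup L)-g(L)\le g(Z)-g(Z\cap L)\le0.\tag{12}$$
Let $w\in Z$ maximize $a$, and put $\alpha=a(w)$. If $\alpha=0$, then $Z$ has no critical element by (c), and Lemma 3.1 with $Y=\emptyset$ gives $g(Z)\ge0$. So $\alpha>0$.

First suppose that every critical element of $Z$ lies in $L=B(\alpha/(2n))$. Apply Lemma 3.1 to $R(w)\cup L\subseteq Z\cup L$. With (b), it gives
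$$g(Z\cup L)-g(L)\ge\alpha/2-n\alpha/K>0,$$
contrary to (12).

Otherwise, let $\theta$ be the largest label of a critical element of $Z$. Conditions (b) and (c) give $\alpha/(16n^2)<\theta\le\alpha$. Put $W=W_\theta$ and $L=B(\theta/(8n))$. Let $Y$ be the union of $L$ and the sets $R(v)$ for critical $v\in Z$.

Every element of $(Z\cup L)\setminus Y$ is noncritical, and its $a$-value exceeds $\theta/(8n)>\alpha/K$. Lemma 3.1 therefore yields
$$g(Z\cup L)\ge g(Y)-n\alpha/K\ge g(Y)-\theta/8.$$

Since $W$ is closed, $Y\cup W=W\cup L$. Moreover, $Y\cap W$ contains a marked element of label $\theta$. Using in turn submodularity, (8), and then (11) with (d), we obtain
$$\begin{aligned}
g(Y)&\ge g(W\cup L)+g(Y\cap W)-g(W)\\
&\ge g(W\cup L)+g_0(Y\cap W)-g_0(W)\\
&\ge g(L)+\theta/2.
\end{aligned}$$
This again contradicts (12). ■

### 3.2 Repairing the Certificate

If the test succeeds, the algorithm reports $M$. Otherwise it first runs the procedure in Figure 2. After Step 1, $M$ minimizes $f_\ell$ and $g\ge0$. Step 2 prepares the data for later rounds, and its stopping rule establishes (11).

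```
Repair:

1. Find a minimizer Z of g.
   If g(Z) < 0, move R(Z) from U to M.
   Else if (a)-(c) hold, take θ and L that violate (d),
        and perform Relabel(L, θ).

2. Repeatedly apply the first of these rules that applies.
   (i)   If a(u) > a(v) for some u ∈ R(v), perform Extend(u).
   (ii)  If (b) fails at v, perform Extend(v).
   (iii) If (c) fails at v:
             if d(v) > a(v), perform Relabel(R(v), <a(v)>);
             mark v.
   (iv)  Put m(v) := d(v) for marked v, and m(v) := 0 otherwise.
         Find a minimizer X of g − m.
         If g(X) ≥ m(X), store g(W_d(v)) for marked v, and stop.
         Else let θ be the largest label of a marked element of X,
             and perform Relabel(X, <θ/2>).
```

Figure 2: The procedure run after a failed test.

Rule (iii) is well defined, because a critical $v$ has $a(v)>0$ there. Indeed, $a(v)=0$ would give $g(H(v))=0$ by subadditivity, and then $g(H(v)\cup[v])<0$. In rule (iv), a set with $g(X)<m(X)$ contains a marked element, because $g\ge0$.

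### Correctness and Complexity

By Lemma 3.2, every reported set is a minimizer. The following bounds apply to any finite initial part of the run, so they also show that Repair terminates.

**Lemma 3.3** *Whenever $g\ge0$, each $v$ with a finite label lies in a set of value at most $8n\,d(v)$.*

*Proof.* Passing to a later working function preserves this property by (9), and Extend preserves it by (10). For Relabel$(X,\eta)$, it suffices by (10) to check that $g(X)\le8n\eta$.

In Step 1, the closed set $L$ has $g(L)\le\sum_{u\in L}a(u)\le\theta/8$. In rule (iii), $a(v)<4\langle a(v)\rangle$. In rule (iv), $g(X)<m(X)\le n\theta<8n\langle\theta/2\rangle$. ■

**Lemma 3.4** *Extend is performed at most $n^2$ times.*

*Proof.* We check that whenever an element is extended, it lies in a set whose value is less than its $a$-value. In rule (i), this set is $R(v)$. In rule (ii), if the first inequality of (b) fails, Lemma 3.3 supplies the set. If the second fails, then $g(L)\le a(v)/2$ by subadditivity, and so $g(R(v)\cup L)<a(v)$.

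By (10), Extend thus strictly decreases the $a$-value of the element. Its reachable set must therefore grow, and each ordered pair becomes reachable at most once. ■

The next lemma makes the bound independent of $k$ and of the size of the function values.

**Lemma 3.5** *Elements are marked $O(n^2\log n)$ times in total.*

*Proof.* Fix $v$. Its label falls by a factor of at least $2$ between successive markings. Retain every $\lceil\log_2(8n^3K^2)\rceil$-th marking, starting with the first, and let $\theta_1>\cdots>\theta_s$ be the labels at the retained markings. It suffices to show that $s\le n$.

Let $g_i$, $H_i$, and $C_i$ denote $g$, $H(v)$, and $[v]$ at the $i$-th retained marking. At that moment $g_i\ge0$, condition (a) holds, $v$ is critical, and $\theta_i\le a(v)\le8n\theta_i$. Subadditivity and criticality give
$$g_i(H_i)\le8n^2K\theta_i,\qquad g_i(H_i\cup C_i)-g_i(H_i)<-\theta_i/K.\tag{13}$$

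Take $g=g_s$, with ground set $U$, and put $Y_i=U\cap\bigcup_{j>i}H_j$ for $0\le i\le s$. For $1\le i<s$, the set $Y_i$ is a union of at most $n$ of the sets $H_j\cap U$ with $j>i$. Hence (9) and (13) give
$$g(Y_i)\le8n^3K\theta_{i+1}\le\theta_i/K.$$
The bound $g(Y_s)\le\theta_s/K$ also holds, since $Y_s=\emptyset$.

The elements of $C_i$ reach $v$ from the $i$-th marking onward. Thus $C_i\subseteq U$ and $C_i\cap Y_i=\emptyset$. Suppose that $H_i\cap U\subseteq Y_i$. Then (8), submodularity, and (13) give
$$g(Y_i\cup C_i)<g(Y_i)-\theta_i/K\le0,$$
which is impossible. So $Y_{i-1}\supsetneq Y_i$ for every $i\ge1$, and $s\le n$. ■

**Lemma 3.6** *Relabel is performed $O(n^2\log n)$ times.*

*Proof.* Let $P$ be the number of markings. Rule (iii) creates a mark, and each Relabel in rule (iv) removes at least one. So Step 2 relabels at most $2P$ times in total.

For Step 1, let $\Theta$ contain all labels created in the part of the run under consideration, and put
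$$\Psi=\sum_{\eta\in\Theta}g(W_\eta)/\eta.$$
We consider $\Psi$ only when $g\ge0$, so it is nonnegative. Initially it is zero. By (9) and (10), neither a change of working function nor an Extend increases it. Note that $\sum_{\eta\in\Theta,\,\eta\ge\theta}1/\eta\le2/\theta$.

A Relabel in rule (iii) raises each affected value $g(W_\eta)$ by at most $a(v)$. So it raises $\Psi$ by at most $8$.

For a Relabel in rule (iv), let $j$ be the number of marked elements of $X$ whose labels exceed $\langle\theta/2\rangle$. All of them lose their marks. Since $X$ minimizes $g-m$, every $\eta\ge\langle\theta/2\rangle$ satisfies
$$g(W_\eta\cup X)-g(W_\eta)\le g(X)-g(X\cap W_\eta)\le m(X\setminus W_\eta)\le j\theta.$$
By (10), $\Psi$ rises by at most $16j$. The total increase in Step 2 is therefore at most $24P$.

Finally, consider a Relabel in Step 1, and compare $\Psi$ with its value at the end of the previous Repair. We have $g(L)\le\theta/8$, and the failure of (d) gives
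$$g(W_\theta\cup L)<g_0(W_\theta)-3\theta/8.$$
So the term for $\theta$ falls by more than $3/8$. The terms for $\eta>\theta$ rise by at most $1/8$ in total, and the other terms do not rise. Thus $\Psi$ falls by at least $1/4$, which can happen at most $96P$ times. ■

Every Repair enlarges $M$, relabels in Step 1, performs an Extend, or marks an element. Every pass through Step 2, except the last one of a Repair, extends, marks, or relabels. Hence there are $O(n^2\log n)$ Repairs and passes in total. Each takes $O(n)$ evaluations, $O(n^2)$ other operations, and at most one call to SFM.

To handle short sequences as well, minimize the first $\lceil n^2\log n\rceil$ functions separately, and start the algorithm above only after that. We obtain the following.

**Theorem 3.7** *There is a deterministic on-line algorithm that minimizes every member of a strong map sequence of $k$ real-valued submodular functions. It uses $O(\min\{k,n^2\log n\})$ calls to SFM on at most $n$ elements, $O(kn)$ further evaluations, and $O(kn^2)$ further arithmetic operations. In particular, the total number of evaluations is $O(n^4\log^2n+kn)$ with the deterministic algorithm of [4], and $O(n^5\log^2n+kn)$ with Flow-SFM.*

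The term $kn$ cannot be reduced.

**Theorem 3.8** *Every deterministic on-line algorithm that is correct on all strong map sequences makes at least $kn$ evaluations on some sequence of length $k$.*

*Proof.* Take $f_\ell(X)=3^{-\ell}|X|$, whose only minimizer is $\emptyset$. Suppose that fewer than $n$ sets are evaluated in round $\ell$. Then some nonzero $z\in\mathbf R^V$ has $z(S)=0$ for all these sets $S$. Scale $z$ so that $\|z\|_\infty=1$ and $z(v)=-1$ for some $v$.

The modular function $f'(X)=3^{-\ell}(|X|+2z(X))$ agrees with $f_\ell$ on the evaluated sets, and $f_{\ell-1}\to f'$ if $\ell>1$. On the sequence $f_1,\dots,f_{\ell-1},f',\dots,f'$, the algorithm therefore also reports $\emptyset$ in round $\ell$. This is wrong, since $f'(\{v\})<0$. ■

## 4 Applications

### Testing Membership of a Growing Vector

Suppose that vectors $w_1\le w_2\le\cdots\le w_k$ arrive on-line. After each arrival, we must either confirm that $w_\ell(X)\le f(X)$ for all $X$ or report a most violated set. The functions $f-w_\ell$ form a strong map sequence. By Theorem 3.7, all $k$ questions can be answered with $O(n^4\log^2n+kn)$ evaluations of $f$.

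### Finding a Weighted Minimizer and a Lexicographically Optimal Base

Let $w$ be a positive vector. A nonempty set minimizing $f(X)/w(X)$ can be found with $O(n)$ calls to SFM [5, Section 4], and so can the lexicographically optimal base with respect to $w$ [6]. Theorem 2.7 therefore gives combinatorial algorithms for both problems with $O(n^4\log n)$ evaluations, compared with $O(n^7)$ in [5] and $O(n^5)$ in [13].
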